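\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\win}{\mathfrak{m}}

\title{On the shift of three-body averaging dynamics with vector states:\\ winning minorities and uniform convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In averaging dynamics with three-body interactions, each vertex of a hypergraph weighs a pair of neighbors according to the distance between their states, and the consensus is shifted away from the initial average. When the states are vectors, as in graph neural networks, this distance requires a norm. We ask how the choice of the norm affects the outcome. For every norm, we determine up to constants the largest shift that a hypergraph can produce and the exponential order of the smallest minority that can overturn the majority. For the usual exponential interaction, the shift is uniformly small at weak coupling if and only if the norm is equivalent to one with a quadratic modulus of convexity. For every other norm, and at every nonzero coupling, an arbitrarily small minority can bring the consensus arbitrarily close to any point of the unit ball. In the maximum norm with $O(\log n)$ features, $n^{1-c\lambda^2}$ out of $n$ vertices can win at coupling $\lambda$. The corresponding degree share $n^{-c\lambda^2}$ is optimal, up to the constant, among all norms.
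\end{abstract}

\section{Introduction}

Repeated averaging is a basic model of how a network forms a common opinion. In the linear model of DeGroot~\cite{DeG74} on an undirected graph, the consensus is the degree-weighted average of the initial states. The influence of a group is thus its share of the total degree, and small groups are negligible~\cite{GJ10}. Vector states add nothing to this picture, because the coordinates evolve separately.

Group interactions break the conservation of the average. Neuh\"auser, Mellor and Lambiotte~\cite{NML20} proposed a model in which the pull of two agents on a third depends on how much the two agree. Cruciani, Giacomelli and Lee~\cite{CGL23} introduced its discrete-time version
\begin{equation}\label{eq:dyn}
x_i^{(t+1)}=\frac{1}{z_i^{(t)}}\sum_{\{j,k\}\in N_i}s\big(\lambda\|x_j^{(t)}-x_k^{(t)}\|\big)\,\frac{x_j^{(t)}+x_k^{(t)}}{2},
\end{equation}
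where $N_i$ is the set of pairs forming a hyperedge with $i$, and $z_i^{(t)}$ is the sum of the weights. For independent $\pm1$ initial states, and under density and spectral assumptions, they compute the \emph{shift} of the consensus from the average. It is $O(|\lambda|)$, and it does not change the winning side. Simulations on clustered hypergraphs, on the other hand, show that the orientation of the hyperedges between two clusters favors one of them~\cite{NML20}, and that a minority can prevail~\cite[Section~5.5.2]{NLS21}.

The update~\eqref{eq:dyn} is also proposed in~\cite[Section~1.2]{CGL23} as a message-passing rule for feature vectors, although the analysis there is scalar. For vectors, the coordinates interact only through the norm, and one may expect its choice to be a detail. This leads to our question.
\begin{quote}
\emph{For which norms does a weak interaction have a weak effect on the consensus, whatever the hypergraph and the number of features? How small a minority can win?}
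\end{quote}
Different distances have been compared in multidimensional bounded-confidence models~\cite{Lor07,Hir14}, where the issue is whether consensus forms. The influence of individuals under nonlinear aggregation is studied in~\cite{CCL24} for scalar, monotone rules. To our knowledge, the question above has not been considered.

\paragraph{Our contribution}
We answer the question for every norm. Suppose that $|s(x)-1|$ has order $|x|^r$, so that $r=1$ for the exponential interaction of~\cite{NML20,CGL23} and $r=2$ for a Gaussian one. Let the states lie in the unit ball of a Banach space $X$. We show that the effective strength of the interaction is
\[
\Lambda=|\lambda|^{2r}\,\sup\ \Ex\sum_\ell\|M_\ell-M_{\ell-1}\|^{2r},
\]
where the supremum is over martingales in that ball. The largest shift, over all hypergraphs and initial states, has order $\min(1,\sqrt\Lambda)$. The smallest degree share of a winning set lies between $\frac14e^{-C\Lambda}$ and $2e^{-c\Lambda}$ (Theorem~\ref{thm:main}).

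This yields a dichotomy (Theorem~\ref{thm:dichotomy}). Either $X$ has an equivalent norm with modulus of convexity of power type $2r$, or arbitrarily small minorities can steer the consensus anywhere. We also identify the worst case on $n$ vertices: the smallest winning share is $n^{-\Theta(|\lambda|^{2r})}$ (Theorem~\ref{thm:explicit}). It is attained by explicit hypergraphs that satisfy the general density and spectral assumptions of~\cite{CGL23}.

The proof has three steps. First, the states seen by a walk that runs the dynamics backward form a martingale, and the increments of this martingale bound the relative entropy of the walk with respect to the linear one. Backward chains are a standard tool for averaging processes (see, e.g.,~\cite{TN14}), and the entropy computation is a discrete form of F\"ollmer's formula~\cite{Fol85}. Second, we make the two-cluster effect of~\cite{NML20} quantitative and iterate it over separated time scales. This realizes any dyadic martingale on a hypergraph, with a small bias at every step. Third, we find a martingale for which these biases accumulate along every branch.

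\subsection{Link to graph neural networks}

Under mild conditions, attention-based graph neural networks send all feature vectors to a common value as the depth grows~\cite{WAWJ23}. For the layer~\eqref{eq:dyn}, our results say how far this value can be from the one produced by linear aggregation. Take $s(x)=e^x$ and $m$ features, in the unit ball of the norm used in~\eqref{eq:dyn}. By Proposition~\ref{prop:lp}, the largest shift has the following order, until it saturates at a constant:
\[
|\lambda|\quad\text{in }\ell_2^m,\qquad |\lambda|\sqrt{\log 2m}\quad\text{in }\ell_1^m,\qquad |\lambda|\sqrt m\quad\text{in }\ell_\infty^m.
\]
The $\ell_p$ norms for which a weak interaction has a weak effect uniformly in $m$ are exactly those with $1<p\le2$. For the Gaussian interaction they are exactly those with $1<p\le4$.

\subsection{Link to the geometry of Banach spaces}

Enflo~\cite{Enf72} characterized the spaces with an equivalent uniformly convex norm through the dyadic trees in their unit ball. Pisier~\cite{Pis75} characterized each power type through martingales. The same classes are described by Markov convexity~\cite{MN13}, and Theorem~\ref{thm:dichotomy} describes them through a consensus dynamics. We need a version of Pisier's martingale constant in which the expectation is replaced by a minimum over branches (Proposition~\ref{prop:tree}). We do not know a reference for it, so we give a proof. The idea of building a convex function from a decreasing family of sets comes from renorming theory~\cite{Lan95,GR21}.

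\subsection{Structure of the paper}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:main} states the main results and derives them from the technical sections. Section~\ref{sec:entropy} contains the entropy bound, Section~\ref{sec:topology} the general construction of hypergraphs, and Section~\ref{sec:trees} the choice of the martingale. The explicit hypergraphs are in Section~\ref{sec:explicit}.

\section{Notation and definitions}\label{sec:notation}

\paragraph{Hypergraph}
A hypergraph $\Gamma=(V,H)$ is finite, simple, 3-uniform and connected, and $n=|V|$. We put $A_{ijk}=1$ if $\{i,j,k\}\in H$ and $A_{ijk}=0$ otherwise. The random walk on the motif graph and its stationary distribution are given by
\[
D_i:=\sum_{j,k}A_{ijk},\qquad P_{ij}:=\frac1{D_i}\sum_kA_{ijk},\qquad \pi_i:=\frac{D_i}{\sum_jD_j}.
\]
We call $\pi(S)$ the \emph{share} of a set $S\subseteq V$.

\paragraph{Dynamics}
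Let $X\ne\{0\}$ be a real Banach space with closed unit ball $B$. The states start in $B$ and evolve by~\eqref{eq:dyn}, with $0<|\lambda|\le1/2$. The initial average is $\bar\mu:=\sum_i\pi_ix_i^{(0)}$.

\begin{assumption}[Interaction function]\label{ass:s}
The function $s:[-1,1]\to(0,\infty)$ is Lipschitz, and there are $r\ge1$ and $c,C>0$ such that $c|x|^r\le|s(x)-1|\le C|x|^r$ on $[-1,1]$.
\end{assumption}

The assumption is in force throughout. It holds for $e^x$ and $e^{-x^2}$. It also holds, after rescaling the argument, for every nonconstant function that is analytic at $0$ with $s(0)=1$. We write
\[
w(R):=s(\lambda R),\qquad \eta:=|\lambda|^r,\qquad q:=2r.
\]

\paragraph{Asymptotic notation}
The letters $c,C$ denote positive constants that depend only on $s$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. By Assumption~\ref{ass:s}, $\log w$ has constant sign on $(0,2]$, and
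\begin{equation}\label{eq:w}
w(R)\asymp1,\qquad |\log w(R)|\asymp|w(R)-1|\asymp\eta R^r\qquad(0\le R\le2).
\end{equation}

\paragraph{Influence vector}
The dynamics can be written as $x_i^{(t+1)}=\sum_jP^{(t)}_{ij}x_j^{(t)}$, with the stochastic matrices
\[
P^{(t)}_{ij}:=\frac{\sum_kA_{ijk}\,w(\|x_j^{(t)}-x_k^{(t)}\|)}{\sum_{j',k}A_{ij'k}\,w(\|x_{j'}^{(t)}-x_k^{(t)}\|)}\asymp P_{ij}.
\]
The motif graph is connected and contains a triangle, so some power of $P$ is positive. Hence the range of each column of $P^{(t-1)}\cdots P^{(0)}$ shrinks to a point, and all rows converge to the same probability vector $\alpha$. We call it the \emph{influence vector}; it depends on the initial states. All states converge to the \emph{consensus}
\[
x^\infty=\sum_i\alpha_ix_i^{(0)},
\]
which lies in the convex hull of the states at any given time.

\paragraph{Martingales and convexity}
All our martingales have finite length and are defined on finite probability spaces. We set
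\[
Q_q(X):=\sup\Big\{\Ex\sum_{\ell\ge1}\|M_\ell-M_{\ell-1}\|^q:\ M\text{ is a martingale in }B\Big\}\in[1,\infty],
\qquad \Lambda:=\eta^2Q_q(X).
\]
A norm has \emph{modulus of convexity of power type $q$} if, for some $a>0$, the conditions $\|z\pm d\|\le1$ imply $\|z\|\le1-a\|d\|^q$. We denote relative entropy by $\KL$ and Shannon entropy by $\Ent$.

\section{Three-body interaction with vector states}\label{sec:main}

\begin{definition}[Largest shift and winning share]
Given a hypergraph and initial states, a set $S\subseteq V$ \emph{wins} if there is a unit vector $u$ such that
\[
\|x_i^{(0)}-u\|\le\tfrac12\quad\text{for all }i\notin S,\qquad\text{and}\qquad\|x^\infty+u\|\le\tfrac12.
\]
We define $\Sigma(X,\lambda):=\sup\|x^\infty-\bar\mu\|$ and $\win(X,\lambda):=\inf\{\pi(S):S\text{ wins}\}$, both over all hypergraphs and all initial states in $B$.
\end{definition}

\begin{theorem}[Shift and winning share]\label{thm:main}
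For every $X$ and $\lambda$,
\[
\Sigma(X,\lambda)\asymp\min\big(1,\sqrt\Lambda\big),\qquad
\tfrac14e^{-C\Lambda}\le\win(X,\lambda)\le2e^{-c\Lambda}.
\]
Moreover, on a hypergraph with $n$ vertices the shift is at most $C\eta\sqrt{\log n}$, and every winning set has share at least $\frac14n^{-C\eta^2}$, whatever the norm.
\end{theorem}

\begin{proof}
By Pinsker's inequality,
\[
\|x^\infty-\bar\mu\|\le\|\alpha-\pi\|_1\le\min\Big(2,\sqrt{2\KL(\alpha\|\pi)}\Big).
\]
If $S$ wins, then $\frac32\le\|x^\infty-u\|\le\frac12+2\alpha(S)$, so $\alpha(S)\ge\frac12$. Passing to the partition $\{S,V\setminus S\}$ gives
\[
\KL(\alpha\|\pi)\ge\alpha(S)\log\frac1{\pi(S)}-\log2,
\]
and therefore $\pi(S)\ge\frac14e^{-2\KL(\alpha\|\pi)}$. Proposition~\ref{prop:entropy} states that $\KL(\alpha\|\pi)\le C\min(\Lambda,\eta^2\log n)$. This proves the upper bounds on the shift and the lower bounds on the share.

The lower bound on $\Sigma$ is Proposition~\ref{prop:shift}. The upper bound on $\win$ is Proposition~\ref{prop:steer}, with $\|u\|=1$, $v=-u$ and $\eps=1/2$.
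\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item[(i)] If $X$ has an equivalent norm with modulus of convexity of power type $2r$, then $\Sigma(X,\lambda)=\Theta(|\lambda|^r)$ and $\inf_\lambda\win(X,\lambda)>0$, with constants depending on $X$ and $s$.
\item[(ii)] Otherwise, $\Sigma(X,\lambda)=2$ and $\win(X,\lambda)=0$ for every $\lambda\ne0$. More precisely, for all $u,v\in B$ and $\eps>0$ there are a hypergraph and initial states such that all vertices outside a set of share at most $\eps$ start within $\eps$ of $u$, while the consensus is within $\eps$ of $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:steer}, it suffices to show that such a norm exists if and only if $Q_q(X)<\infty$. If it exists, Pisier's theorem~\cite{Pis75} gives a constant $C_X$ with $\sum_\ell\Ex\|M_\ell-M_{\ell-1}\|^q\le C_X\sup_\ell\Ex\|M_\ell\|^q$ for all martingales in $X$. Hence $Q_q(X)<\infty$.

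We recall the standard argument for the converse. Let $\Phi(z)$ be the supremum in the definition of $Q_q(X)$, restricted to martingales with $M_0=z$. The function $\Phi$ is even and bounded on $B$, and
\[
\Phi(z)\ge\tfrac12\big(\Phi(z+d)+\Phi(z-d)\big)+\|d\|^q.
\]
It is therefore concave, maximal at $0$, and Lipschitz on $\frac12B$. The set $\{z:\Phi(0)-\Phi(z)+\|z\|\le\frac14\}$ is a closed symmetric convex neighborhood of $0$ inside $\frac14B$. Whenever it contains $z\pm d$, it contains a ball around $z$ of radius proportional to $\|d\|^q$. It is the unit ball of the required norm.
\end{proof}

The value of $Q_q$ for the classical norms follows from known facts.

\begin{proposition}[The $\ell_p$ norms]\label{prop:lp}
Up to factors depending only on $p$ and $q$, the constant $Q_q(\ell_p^m)$ equals
\[
\log2m\quad\text{if }p=1,\qquad 1\quad\text{if }1<p\le q,\qquad m^{1-q/p}\quad\text{if }q<p\le\infty.
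\]
\end{proposition}

\begin{proof}
For $1<p<\infty$, the space $\ell_p$ has modulus of convexity of power type $\max(2,p)$~\cite{Han56}. This gives the middle case. For $p>q$, the upper bound follows from $\|z\|_p\le\|z\|_q\le m^{1/q-1/p}\|z\|_p$, and the lower bound from the martingale with steps $\pm m^{-1/p}e_\ell$. For $p=1$, the upper bound is Lemma~\ref{lem:hull}. For the lower bound, start from the uniform distribution on $2^{\lfloor\log_2m\rfloor}$ coordinates and repeatedly pass to the uniform distribution on a random half. Each step has norm $1$.
\end{proof}

Our last result, proved in Section~\ref{sec:explicit}, shows that the bound $\frac14n^{-C\eta^2}$ in Theorem~\ref{thm:main} has the right exponent, up to a constant.

\begin{theorem}[Polynomially small minorities]\label{thm:explicit}
Fix $\lambda$. There are hypergraphs with $n\to\infty$ vertices and sets $S$ with
\[
\pi(S)\le n^{-c\eta^2},\qquad|S|\le n^{1-c\eta^2},
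\]
such that $\alpha(S)=1-o(1)$ in both of the following situations.
\begin{enumerate}
\item[(i)] The initial states are suitable vectors with at most $\log_2n$ features, in the maximum norm. Their first feature is $+1$ on $S$ and $-1$ elsewhere, and $S$ wins.
\item[(ii)] The initial states are the one-hot vectors $x_i^{(0)}=e_i$ of $\ell_1^n$. The shift is then $2-o(1)$.
\end{enumerate}
\end{theorem}

\section{On the entropy of the influence vector}\label{sec:entropy}

In this section we compare $\alpha$ with $\pi$. We start with a standard estimate.

\begin{lemma}\label{lem:hull}
A martingale in the convex hull of $n$ points of $B$ satisfies $\Ex\sum_\ell\|M_\ell-M_{\ell-1}\|^q\le2^{q-1}\log n$.
\end{lemma}

\begin{proof}
Write the final value as a convex combination of the $n$ points. Let $p_\ell$ be the conditional expectation, at time $\ell$, of the vector of coefficients. Then $\|M_\ell-M_{\ell-1}\|\le\|p_\ell-p_{\ell-1}\|_1\le2$. By Pinsker's inequality,
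\[
\Ex\|p_\ell-p_{\ell-1}\|_1^2\le2\,\Ex\,\KL(p_\ell\|p_{\ell-1})=2\,\Ex\big[\Ent(p_{\ell-1})-\Ent(p_\ell)\big].
\]
The right-hand sides add up to at most $2\log n$.
\end{proof}

\begin{proposition}[Entropy bound]\label{prop:entropy}
For every hypergraph and all initial states in $B$,
\[
\KL(\alpha\|\pi)\le C\eta^2\min\big(Q_q(X),\log n\big).
\]
\end{proposition}

\begin{proof}
Fix $t$. Draw $I_0$ from $\pi$ and, for $1\le\ell\le t$, draw $I_\ell$ from row $I_{\ell-1}$ of $P^{(t-\ell)}$. The update rule says that $M_\ell:=x^{(t-\ell)}_{I_\ell}$ is a martingale. It takes values in the convex hull of the initial states.

Condition on $I_{\ell-1}=i$, and abbreviate $x_j=x_j^{(t-\ell)}$ and $w_{jk}=w(\|x_j-x_k\|)$. Consider the two distributions on ordered pairs
\[
p(j,k):=\frac{A_{ijk}}{D_i},\qquad\tilde p(j,k):=\frac{p(j,k)\,w_{jk}}{\Ex_pw}.
\]
They are symmetric, their marginals are $P_{i\cdot}$ and $P^{(t-\ell)}_{i\cdot}$, and $\tilde p\asymp p$. Relative entropy decreases under taking marginals and is bounded by the $\chi^2$-divergence. Using~\eqref{eq:w}, we get
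\[
\KL\big(P^{(t-\ell)}_{i\cdot}\,\|\,P_{i\cdot}\big)\le\frac{\operatorname{Var}_pw}{(\Ex_pw)^2}\le C\,\Ex_p(w-1)^2\le C\eta^2\,\Ex_{\tilde p}\|x_j-x_k\|^q.
\]
Under $\tilde p$, each of $x_j$ and $x_k$ has the conditional law of $M_\ell$. The triangle inequality therefore gives
\[
\Ex_{\tilde p}\|x_j-x_k\|^q\le2^q\,\Ex\big[\|M_\ell-M_{\ell-1}\|^q\,\big|\,I_{\ell-1}=i\big].
\]
By the chain rule, the relative entropy of $(I_0,\dots,I_t)$ with respect to the stationary walk with matrix $P$ is at most $C\eta^2\,\Ex\sum_\ell\|M_\ell-M_{\ell-1}\|^q$. The same bound holds for the laws of the endpoints, which are $\pi P^{(t-1)}\cdots P^{(0)}$ and $\pi$. We apply the definition of $Q_q(X)$ and Lemma~\ref{lem:hull}, and let $t\to\infty$.
\end{proof}

\section{On the effect of the topology}\label{sec:topology}

In this section we construct hypergraphs with a prescribed distribution of initial states and a prescribed consensus. It is convenient to allow \emph{weighted} hypergraphs, in which $A_{ijk}$ is a positive real number attached to the hyperedge $\{i,j,k\}$. The definitions of $\pi$, $P^{(t)}$ and $x^\infty$ are unchanged.

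\begin{definition}[Attainable pairs]\label{def:attain}
Let $\rho$ be a finitely supported probability measure on $B$, and let $z\in B$. The pair $(\rho,z)$ is \emph{attainable} if, for every $\eps>0$, there are a weighted hypergraph and initial states in $B$ such that
\[
\Big\|\sum_i\pi_i\delta_{x_i^{(0)}}-\rho\Big\|_1<\eps\qquad\text{and}\qquad\|x^\infty-z\|<\eps.
\]
\end{definition}

\begin{lemma}[Removing the weights]\label{lem:weights}
The hypergraph in Definition~\ref{def:attain} can be taken unweighted.
\end{lemma}

\begin{proof}
At some finite time, all states are at distance less than $\eps$ from $z$. This persists under small changes of the weights, and it forces $\|x^\infty-z\|<\eps$. We may thus take the weights to be rational and, after rescaling, integers bounded by some $N$.

On $V\times\mathbb Z_N$, make $\{(i,a),(j,a'),(k,a'')\}$ a hyperedge when $\{i,j,k\}\in H$ and $a+a'+a''\in\{0,\dots,A_{ijk}-1\}$ modulo $N$. This hypergraph is connected, since $(i,a)$ and $(j,a')$ share a hyperedge whenever $i$ and $j$ do. Each $(i,a)$ lies in exactly $NA_{ijk}$ hyperedges above $\{i,j,k\}$. So the fiber of $i$ has share $\pi_i$, and if every $(i,a)$ starts from $x_i^{(0)}$, it has state $x_i^{(t)}$ at all times.
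\end{proof}

The next proposition says that a cluster can make up for a smaller share through the orientation of the connecting hyperedges. The larger the disagreement, the more it can make up.

\begin{proposition}[Joining two clusters]\label{prop:glue}
There is $\kappa=\kappa(s)\in(0,1/2]$ such that the following holds. If $(\rho_+,z+d)$ and $(\rho_-,z-d)$ are attainable and $|b|\le\kappa\eta\|d\|^r$, then
\[
\Big(\frac{1+b}2\rho_++\frac{1-b}2\rho_-,\ z\Big)
\]
is attainable.
\end{proposition}

\begin{proof}
We first tune a differential equation for the two cluster averages, and then show that the dynamics follows it.

\paragraph{The limiting equation}
For $\gamma\in[0,1]$, consider
\begin{equation}\label{eq:ode}
\dot u_\pm=g_\pm(\|u_+-u_-\|)\,(u_\mp-u_\pm),\qquad
g_+:=\frac{\gamma w+1-\gamma}{1+b},\quad g_-:=\frac{\gamma+(1-\gamma)w}{1-b},
\end{equation}
with $u_\pm(0)=z\pm d$. We claim that, for some $\gamma$, both components converge to $z$. This is clear if $d=0$. Otherwise the two points move toward each other, and their distance satisfies $\dot R=-(g_++g_-)R$. Their midpoint has velocity $\frac12(g_--g_+)R\,d/\|d\|$. Their common limit is therefore $z+J(\gamma)d$, where
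\[
J(\gamma):=\frac1{2\|d\|}\int_0^{2\|d\|}\frac{g_-(R)-g_+(R)}{g_-(R)+g_+(R)}\,\mathrm dR.
\]
The integrand is $\tanh(\operatorname{artanh}b+\frac12\log w)$ for $\gamma=0$, and $\tanh(\operatorname{artanh}b-\frac12\log w)$ for $\gamma=1$. When $b=0$, the numbers $J(0)$ and $J(1)$ are opposite, and by~\eqref{eq:w} they have absolute value at least $c\eta\|d\|^r$. A nonzero $b$ changes each of them by at most $2|b|$. For small $\kappa$ they still have opposite signs, so $J(\gamma)=0$ for some $\gamma$. We fix this $\gamma$.

\paragraph{The hypergraph}
Fix $\eps>0$ and a time $\theta\ge1$ with $\|u_\pm(\theta)-z\|<\eps/2$. Choose disjoint weighted hypergraphs $\Gamma_\pm$, with initial states, that approximate $(\rho_\pm,z\pm d)$ within $\eps/2$. We take their consensus values $z_\pm$ so close to $z\pm d$ that the solution of~\eqref{eq:ode} started from $z_\pm$ also satisfies $\|u_\pm(\theta)-z\|<\eps/2$. Rescale the weights so that the degrees $D_i$ in $\Gamma_\pm$ add up to $2(1\pm b)$.

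For a small $\zeta>0$, add two hyperedges. The first has weight $\zeta\gamma$, with two vertices in $\Gamma_+$ and one in $\Gamma_-$. The second has weight $\zeta(1-\gamma)$, with one vertex in $\Gamma_+$ and two in $\Gamma_-$. Let $\zeta A'$ be their adjacency tensor. For small $\zeta$, the distribution of the initial states is as required.

\paragraph{Separation of time scales}
In the rest of the proof, implicit constants may depend on $\Gamma_\pm$ and $\theta$. Let $D_i$ and $P_0$ be the degrees and the block-diagonal transition matrix before the two hyperedges are added. Let $u_\pm^{(t)}$ be the $D$-weighted average of the states in $\Gamma_\pm$. For $i$ in $\Gamma_\pm$, put $y_i^{(t)}:=x_i^{(t)}-u_\pm^{(t)}$, and define
\[
\omega_t:=\sum_{\ell\ge0}\max_i\|(P_0^\ell y^{(t)})_i\|.
\]
Each block of $P_0$ mixes geometrically, so $\max_i\|y_i^{(t)}\|\le\omega_t=O(\max_i\|y_i^{(t)}\|)$. On the old hyperedges, the differences of states are $O(\omega_t)$ and $w=1+O(\omega_t)$. Hence
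\[
x_i^{(t+1)}=(P_0x^{(t)})_i+\frac\zeta{D_i}\sum_{j,k}A'_{ijk}\,w(\|x_j^{(t)}-x_k^{(t)}\|)\,(x_j^{(t)}-x_i^{(t)})+O\big((\omega_t+\zeta)^2\big).
\]
We average this identity over each cluster, and then subtract the averages. For some $a\in(0,1/2)$ depending on $\Gamma_\pm$, this gives
\begin{align}
u_\pm^{(t+1)}&=u_\pm^{(t)}+\zeta\,g_\pm(\|u_+^{(t)}-u_-^{(t)}\|)\,(u_\mp^{(t)}-u_\pm^{(t)})+O\big((\omega_t+\zeta)^2\big),\label{eq:euler}\\
\omega_{t+1}&\le(1-2a)\,\omega_t+O(\omega_t^2+\zeta).\label{eq:fast}
\end{align}
If $\omega_{t_0}$ and $\zeta$ are small, induction in~\eqref{eq:fast} yields $\omega_{t_0+\ell}\le(1-a)^\ell\omega_{t_0}+O(\zeta)$ for all $\ell\ge0$. The errors in~\eqref{eq:euler} between $t_0$ and $t_1:=t_0+\lfloor\theta/\zeta\rfloor$ then add up to $O(\omega_{t_0}^2+\zeta)$.

Apart from these errors, \eqref{eq:euler} is the Euler scheme for~\eqref{eq:ode}, whose vector field is Lipschitz on $B\times B$. By Gr\"onwall's inequality, $u_\pm^{(t_1)}$ is within $O(\omega_{t_0}^2+\zeta)$ of the solution at time $\theta$ started from $u_\pm^{(t_0)}$. Taking first $t_0$ large and then $\zeta$ small makes $\omega_{t_0}$ and $\|u_\pm^{(t_0)}-z_\pm\|$ as small as we wish. All states at time $t_1$ are then at distance less than $\eps$ from $z$, and so is the consensus.
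\end{proof}

A \emph{tree} is a finite rooted binary tree labeled by points of $X$, in which every internal node $z$ has two children of the form $z\pm d$. We call $d$ the \emph{step} at that node.

\begin{corollary}[Biased trees]\label{cor:biased}
Take a tree in $B$ with root $z_0$. Walk down from the root, moving from $z$ to $z\pm d$ with probabilities $(1\pm b)/2$, where $b$ depends on the node and $|b|\le\kappa\eta\|d\|^r$. If $\rho$ is the law of the final label, then $(\rho,z_0)$ is attainable.
\end{corollary}

\begin{proof}
A single hyperedge with three equal states attains $(\delta_z,z)$. Apply Proposition~\ref{prop:glue} from the leaves to the root.
\end{proof}

\section{On the accumulation of the bias}\label{sec:trees}

\subsection{Trees in which every branch is long}

The constant $Q_q(X)$ controls an expectation, whereas we need an exponentially small exceptional set. Define the \emph{energy} of a tree as the minimum of $\sum\|d\|^q$ over all paths from the root to a leaf. Let $T_q(X)\ge1$ be the supremum of the energies of the trees in $B$. Clearly $T_q(X)\le Q_q(X)$.

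\begin{proposition}\label{prop:tree}
There is a constant $C_q$, depending only on $q$, such that $Q_q(X)\le C_qT_q(X)$. For every $\tau<T_q(X)$, some tree in $B$ with root $0$ has energy at least $\tau$.
\end{proposition}

\begin{proof}
Write $T=T_q(X)$. Let $K_\tau$ be the set of roots of the trees in $B$ with energy at least $\tau$. These sets are symmetric and decrease with $\tau$, and $K_0=B$. Joining two trees at a new root shows that
\begin{equation}\label{eq:K}
z\pm d\in K_\tau\quad\Longrightarrow\quad z\in K_{\tau+\|d\|^q}.
\end{equation}
In particular, $K_\tau$ is closed under convex combinations with dyadic rational coefficients, and $0\in K_\tau$ for $\tau<T$. This is the second claim. For the first we may assume $T<\infty$. Put $\tau_0:=2^{-q-1}T$. Halving and translating a tree with root $0$ gives
\begin{equation}\label{eq:fat}
\tfrac12B\subseteq K_\tau\qquad\text{for }\tau<2\tau_0.
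\end{equation}

\paragraph{A direction in which the sets shrink}
Fix a dyadic rational $a\in(0,1)$, depending only on $q$, with $1-a^q<2^{-q-1}$. We claim that $ae\notin K_{\tau_0}$ for some unit vector $e$. If not, dyadic convex combinations and~\eqref{eq:fat} give $aB\subseteq K_{\tau_0}$. By scaling, every point of $a^{j+1}B$ is then the root of a tree in $a^jB$ with energy at least $a^{jq}\tau_0$. Start from $0$ and attach such trees to all current leaves, for $j=J,J-1,\dots,0$. The result has energy at least $\tau_0\sum_{j\le J}a^{jq}$. This exceeds $T$ for large $J$, a contradiction.

Put $\delta:=(1-a)/6$. No $z\in K_{\tau_0}$ satisfies $\|z-e\|\le3\delta$, since otherwise $ae\in az+(1-a)\frac12B\subseteq K_{\tau_0}$.

\paragraph{A uniformly concave function}
Let $\phi$ be a functional with $\|\phi\|=\phi(e)=1$, and let $Y=\ker\phi$. For $y\in Y$ with $\|y\|\le\delta$, and for $0\le\tau<2\tau_0$, define
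\[
h_\tau(y):=\sup\{b\in\mathbb R:y+be\in K_\tau\}.
\]
By~\eqref{eq:fat} we have $0\le h_\tau\le1$. Moreover, $h_\tau$ is nonincreasing in $\tau$, with $h_0\ge1-\delta$ and $h_{\tau_0}\le1-2\delta$.

Let $y\pm d\in Y\cap\delta B$, and put $\gamma:=\|d/2\|^q<\tau_0$. The projection $z\mapsto z-\phi(z)e$ has norm at most $2$, so $\|d+be\|\ge\|d\|/2$ for all $b$. Thus~\eqref{eq:K} implies
\[
h_{\tau+\gamma}(y)\ge\tfrac12\big(h_\tau(y+d)+h_\tau(y-d)\big)\qquad(0\le\tau\le\tau_0).
\]
In particular, $h_\gamma(y)\ge1-\delta$. The function $F:=\int_0^{\tau_0}h_\tau\,\mathrm d\tau$ takes values in $[0,\tau_0]$ and satisfies
\[
F(y)-\tfrac12\big(F(y+d)+F(y-d)\big)\ge\int_0^\gamma h_\tau(y)\,\mathrm d\tau-\int_{\tau_0}^{\tau_0+\gamma}h_\tau(y)\,\mathrm d\tau\ge\delta\|d/2\|^q.
\]
Being bounded and midpoint concave, $F$ is concave.

\paragraph{Back to martingales}
Let $Z$ take finitely many values in $Y\cap\delta B$, and let $Z'$ be an independent copy. By Jensen's inequality, applied twice,
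\[
F(\Ex Z)\ge\Ex F\Big(\frac{Z+Z'}2\Big)\ge\Ex F(Z)+\frac\delta{4^q}\Ex\|Z-Z'\|^q\ge\Ex F(Z)+\frac\delta{4^q}\Ex\|Z-\Ex Z\|^q.
\]
We apply this conditionally to each step of a martingale in $Y\cap\delta B$ and add up. This gives $\delta^qQ_q(Y)\le4^q\tau_0/\delta$, where $Q_q(\{0\})=0$.

A martingale $M$ in $B$ is the sum of a martingale in $Y\cap2B$ and of $\phi(M)e$. By orthogonality, the squared increments of $\phi(M)$ have expected sum at most $1$. Therefore $Q_q(X)\le2^{q-1}\big(2^qQ_q(Y)+2^{q-2}\big)\le C_qT$.
\end{proof}

\subsection{Moving the consensus}

We now add to the tree a component that records the accumulated bias. Write $Q=Q_q(X)$. If this is infinite, let $Q$ be an arbitrarily large finite number instead, and read $\Lambda$ as $\eta^2Q$.

Let $0<\delta\le1/4$. By Proposition~\ref{prop:tree}, there is a tree in $\delta B$ with root $0$ and energy at least $T:=\delta^qQ/(2C_q)$. Let $0<\beta\le\beta_0:=2^{-r}\kappa\eta$. Walk down this tree by $M_\ell=M_{\ell-1}+\xi_\ell d_\ell$, where $d_\ell$ is the step at the current node and the sign $\xi_\ell$ satisfies
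\[
\Ex[\xi_\ell\mid\xi_1,\dots,\xi_{\ell-1}]=\beta a_\ell,\qquad a_\ell:=\|d_\ell\|^r\le\|d_\ell\|\le\delta.
\]
Define
\[
U_\ell:=\sum_{j\le\ell}\xi_ja_j,\qquad\mathcal E_\ell:=\sum_{j\le\ell}a_j^2,\qquad Z_\ell:=z_0+M_\ell+U_\ell f,
\]
where $z_0,f\in X$ and $\|f\|\le1/2$. At every leaf, $\mathcal E_\ell\ge T$.

The values of $Z$ form a tree whose steps $d_\ell+a_\ell f$ have norm at least $\|d_\ell\|/2$. The bias $\beta a_\ell$ is therefore allowed in Corollary~\ref{cor:biased}. Cutting the tree at a stopping time $\sigma$, we obtain:
\begin{equation}\label{eq:att}
\text{if $Z$ stays in $B$ up to time $\sigma$, then $(\text{law of }Z_\sigma,\ z_0)$ is attainable.}
\end{equation}
By Lemma~\ref{lem:weights}, it is attainable with unweighted hypergraphs.

\begin{proposition}[Large shift]\label{prop:shift}
It holds that $\Sigma(X,\lambda)\ge c\min(1,\sqrt\Lambda)$.
\end{proposition}

\begin{proof}
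Take $\delta=1/4$, $L:=\max(1,\sqrt T)$ and $\beta:=\min(\beta_0,1/L)$. Since $Q\ge1$, we have $L\asymp\sqrt T\asymp\sqrt Q$. Let $\sigma$ be the first time at which $|U_\ell|\ge L$ or a leaf is reached. Then $U_\sigma^2+\mathcal E_\sigma\ge T$, while
\[
\Ex U_\sigma^2=\Ex\sum_{\ell\le\sigma}(1+2\beta U_{\ell-1})a_\ell^2\le3\,\Ex\mathcal E_\sigma.
\]
It follows that $\Ex U_\sigma=\beta\,\Ex\mathcal E_\sigma\ge\beta T/4$.

Let $z_0=0$. Choose $f$ of norm $1/(2L)$ in the direction of $\Ex M_\sigma$, or in any direction if this vector vanishes. Up to time $\sigma$ we have $\|Z_\ell\|\le\frac14+\frac{L+1/4}{2L}<1$. By~\eqref{eq:att}, the consensus can be made arbitrarily close to $0$ and the initial average arbitrarily close to $\Ex Z_\sigma$. Finally,
\[
\|\Ex Z_\sigma\|\ge\frac{\beta T}{8L}\ge c\min\big(1,\eta\sqrt Q\big).\qedhere
\]
\end{proof}

\begin{proposition}[Steering by a minority]\label{prop:steer}
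Let $u,v\in B$ and $0<\eps\le1$. There are a hypergraph, initial states in $B$, and a set $S$ with
\[
\pi(S)\le2\exp\big(-c\,\eps^{q+1}\Lambda\big),
\]
such that $\|x_i^{(0)}-u\|\le\eps$ for all $i\notin S$, and $\|x^\infty-v\|\le\eps$.
\end{proposition}

\begin{proof}
Take $\delta=\eps/6$, $\beta=\beta_0$ and $L:=\beta T/4$. It suffices to achieve $\pi(S)\le2e^{-\delta\beta L}$. If $L<4$, this bound exceeds $1$, and we take $S=V$ with all states equal to $v$. So assume $L\ge4$, and set
\[
u':=(1-4\delta)u,\qquad z_0:=(1-4\delta)v,\qquad f:=(u'-z_0)/L.
\]
Let $\sigma$ be the first time at which $U_\ell\ge L$, or $U_\ell\le-\delta L$, or a leaf is reached. Up to time $\sigma$ we have $U_\ell/L\in[-5\delta/4,\,1+\delta/4]$. Hence $Z_\ell$ is within $4\delta$ of the segment $[z_0,u']$, and so it lies in $B$. If $U_\sigma\ge L$, then $\|Z_\sigma-u\|\le\delta+\delta/2+4\delta<\eps$.

For $y=\beta a_\ell$, the conditional mean of $e^{-y\xi_\ell}$ is
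\[
\cosh y-y\sinh y\le1-y^2/2\le e^{-y^2/2}.
\]
Thus $G_\ell:=\exp(-\beta U_\ell+\beta^2\mathcal E_\ell/2)$ is a supermartingale with $G_0=1$. If $U_\sigma<L$, then either $U_\sigma\le-\delta L$ or $\mathcal E_\sigma\ge T=4L/\beta$. In both cases $G_\sigma\ge e^{\delta\beta L}$. Markov's inequality gives $\mathbb P(U_\sigma<L)\le e^{-\delta\beta L}$.

We apply~\eqref{eq:att} with a sufficiently small error, and let $S$ be the set of vertices that start farther than $\eps$ from $u$. Since $\|z_0-v\|\le4\delta<\eps$, the proof is complete.
\end{proof}

\section{On a class of hypergraphs with small winning minorities}\label{sec:explicit}

The construction of Section~\ref{sec:topology} gives no control on the number of vertices. Here we use a single time scale. Disagreement on $m$ side features lasts for order $m$ steps, and during that time it moves the influence along a sequence of ever smaller levels. Throughout, $\lambda$ is fixed and $m\to\infty$.

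\paragraph{Hypergraph}
By~\eqref{eq:w}, there is $\theta\asymp\eta$ with $\theta\le1/10$ and $|\log w|\ge6\theta$ on $[1/2,2]$. Let $t_*:=\lfloor c_*m\rfloor$, where $c_*=c_*(s)\in(0,1)$ is chosen below, and let $L:=\lfloor\theta t_*/5\rfloor$.

The vertices are divided into \emph{classes} $(\ell,y)$, where $\ell\in\{0,\dots,L\}$ is the \emph{level} and $y\in\{-1,1\}^m$ satisfies $\prod_ay_a=(-1)^\ell$. A class of level $\ell$ has
\[
n_\ell:=\lceil2^me^{\theta(L-\ell)}\rceil
\]
vertices. We write $y(i)$ for the vector $y$ of the class of $i$.

Two classes $(\ell,y)$ and $(\ell+1,y')$ are \emph{adjacent} if $y$ and $y'$ differ in one coordinate. If $w<1$ on $(0,2]$, we join them by all triples with one vertex in $(\ell,y)$ and two in $(\ell+1,y')$. If $w>1$, we use all triples with two vertices in $(\ell,y)$ and one in $(\ell+1,y')$. The number $h_\ell$ of these triples satisfies $h_\ell/h_{\ell-1}=e^{-3\theta+o(1)}$, uniformly in $\ell$. The classes of two consecutive levels form a hypercube, so the hypergraph is connected. Let $S$ be the set of vertices of level at least $L/2$.

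\begin{lemma}\label{lem:drift}
Suppose that there are functionals $\phi_1,\dots,\phi_m$ of norm at most $1$ with $\phi_a(x_i^{(0)})=y_a(i)/2$ for all $a$ and $i$. Then, for large $m$,
\[
\alpha(V\setminus S)\le22\,\theta^{-2}e^{-\theta L/2}.
\]
\end{lemma}

\begin{proof}
A step of $P$ changes a given coordinate of $y$ with probability at most $1/m$, and $P^{(t)}_{ij}\le CP_{ij}$. Hence, for small $c_*$,
\[
\big|\phi_a(x_i^{(t)})-y_a(i)/2\big|\le Ct/m\le1/4\qquad(t\le t_*).
\]
Until time $t_*$, states in adjacent classes are therefore at distance at least $1/2$, and such pairs have $|\log w|\ge6\theta$.

If $i$ and $i'$ are in the same class, then $N_i$ and $N_{i'}$ differ in a fraction $O(2^{-m})$ of their pairs. So $\|x_i^{(t)}-x_{i'}^{(t)}\|\le C2^{-m}$ for $t\ge1$, and such pairs have $w=1+o(1)$.

Let $1\le t\le t_*$, and let $p_+$ and $p_-$ be the probabilities that $P^{(t)}$ moves a given vertex of level $\ell$ up or down. Every pair in its neighborhood contains a vertex of another level, so $p_++p_-\ge1/2$. For $0<\ell<L$, the numerator of $p_+$ is a sum of $2mh_\ell/n_\ell$ values of $w$, and that of $p_-$ is a sum of $2mh_{\ell-1}/n_\ell$ values. If $w<1$, the former values are $1+o(1)$ and the latter are at most $e^{-6\theta}$. If $w>1$, the former are at least $e^{6\theta}$ and the latter are $1+o(1)$. In both cases $p_+\ge e^{2\theta}p_-$ for large $m$. This also holds at level $0$, where $p_-=0$.

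Let $G$ be the function equal to $e^{\theta(L-\ell)}$ on level $\ell$. Below level $L$, we have
\[
p_+e^{-\theta}+p_-e^\theta\le\frac{p_++p_-}{\cosh\theta},\qquad\text{and hence}\qquad P^{(t)}G\le(1-\theta^2/5)\,G.
\]
On level $L$ we have $P^{(t)}G\le2$. Finally, $P^{(0)}G\le2G$ everywhere. Iterating gives
\[
P^{(t_*)}\cdots P^{(0)}G\le2\big(e^{\theta L-\theta^2t_*/5}+10\,\theta^{-2}\big)\le22\,\theta^{-2}.
\]
The vector $\alpha$ is a convex combination of the rows of this product, and $G\ge e^{\theta L/2}$ outside $S$. The claim follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
For large $m$ we have $4^m\le n\le C^m$ and $\theta L\asymp\eta^2m$. Level $\ell$ has $2^{m-1}n_\ell$ vertices and total degree of order $m2^mn_\ell^3$. Hence both $|S|/n$ and $\pi(S)$ are at most $CLe^{-\theta L/2}\le n^{-c\eta^2}$.

For (i), work in $\ell_\infty^{m+1}$. Put $x_i^{(0)}=(1,y(i)/2)$ for $i\in S$ and $x_i^{(0)}=(-1,y(i)/2)$ otherwise. Lemma~\ref{lem:drift} applies with the last $m$ coordinate functionals. The first feature of the consensus is $2\alpha(S)-1=1-o(1)$, and the others lie in $[-1/2,1/2]$. So $S$ wins, with $u=(-1,0,\dots,0)$.

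For (ii), apply Lemma~\ref{lem:drift} with $\phi_a(z):=\frac12\sum_iy_a(i)z_i$. Here $x^\infty=\alpha$ and $\bar\mu=\pi$, so the shift is $\|\alpha-\pi\|_1=2-o(1)$.
\end{proof}

\begin{remark}[Density, spectral gap and random initial states]
These hypergraphs satisfy the general assumptions of~\cite[Section~4.2.2]{CGL23}. Let $\nu$ be the largest absolute value of a nontrivial eigenvalue of $P$, and let $\Delta\le n^2$ be the ratio of the largest to the smallest degree. The assumptions require $|N_i|\gg\log n$, $\nu<1$, and an integer $M$ with
\[
\frac{\nu^M}{1-\nu}\sqrt{\Delta n}\le M\eps_n=o(1),\qquad\text{where }\eps_n\asymp\sqrt{\log n}\,\max_i\|P_{i\cdot}\|_2.
\]
The degree condition is clear, and $n^{-1/2}\le\eps_n\le C\sqrt{m2^{-m}}$. So $M=m^4$ works, provided that $1-\nu\ge c/m^2$.

To see this, note that all eigenvalues are at least $-1/2$, because $\sum_{\{i,j,k\}\in H}(f_i+f_j+f_k)^2\ge0$ for every $f$. Functions with zero sum on each class contribute only nonpositive eigenvalues. For $0<|J|<m$, the functions $g(\ell)\prod_{a\in J}y_a$ form an invariant subspace, on which $P$ contracts the maximum norm by a factor $1-1/m$. There remain the functions of the level. The level performs a birth-and-death chain with decreasing conductances proportional to $h_\ell$, whose gap is at least $c/L^2$ by Cheeger's inequality.

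Now draw the initial states independently and uniformly from the basis vectors of $\ell_1^{n^3}$. With high probability they are distinct, and Theorem~\ref{thm:explicit}(ii) gives a shift of $2-o(1)$ for every fixed $\lambda\ne0$. Thus, for vector states, these assumptions and independent initial states together do not keep the shift small.
\end{remark}

\end{document}
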